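# Path coupling without contraction, tested in equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a path coupling of a finite Markov chain does not increase expected distance. Bordewich and Dyer showed that a lazy version of the chain then mixes in $O(D^2/p)$ steps. Here $D$ is the diameter, and $p$ is the least probability, over all states, of a unit step directly towards a given adjacent state. We show that, for a lazy chain, the minimum over states can be replaced by the mean under the stationary distribution. It can also be replaced by the median, and then $D^2$ improves to $D\lambda$, where $\lambda\le D$ measures the fluctuation of Lipschitz functions in equilibrium. Both bounds hold from the worst initial state, need no reversibility, and are best possible up to a constant factor. They follow from one theorem which assumes only non-expansion and an inequality for the one-step variance in equilibrium. That theorem also covers colouring chains for which $p=0$.

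*Key words:* Markov chain, mixing time, path coupling, Ollivier curvature, concentration of measure

## 1 Introduction

The path coupling method of Bubley and Dyer [4] proves rapid mixing by showing that adjacent states move closer in expectation. When the expected distance merely fails to increase, a source of variance is also needed. Bordewich and Dyer [3] found one. If every state can step directly towards each adjacent state with probability at least $p$, then a lazy version of the chain mixes in $O(D^2/p)$ steps, where $D$ is the diameter in units of the step length.

Non-expansion is now usually called non-negative Ollivier curvature [18]. Münch [15] proved a continuous-time form of the estimate. Münch and Salez [17] extended it to directed distances, and obtained finer bounds for the mixing time *averaged over the initial state*. For reversible chains, Münch [16] proved isoperimetric inequalities in terms of concentration of measure, following Milman's work on manifolds [14]. Combined with average conductance [13], these already point to a product of the diameter and a concentration scale, at the price of a factor $p^{-2}$. See also the recent log-Harnack inequality of Ding, Liu and Zhou [8]. For the worst initial state of a general chain, we know of no earlier bound of smaller order than $D^2/p$.

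That bound is governed by the single least favourable state, however rare it may be. We show that, once non-expansion holds everywhere, variance is needed only in equilibrium. Hayes and Vigoda [11] used typical states in a related way, but they require strict contraction from all but a small fraction of the states. We require no contraction, and a positive mean variance suffices. When half of the stationary mass is favourable, we also replace one factor $D$ by a concentration scale.

Section 2 states the results in their simplest form, and Section 3 gives examples showing sharpness. Section 4 proves the main theorem and applies it to 3-colourings of the grid. Section 5 treats colouring chains whose path coupling passes through transient states, a situation for which [3] gave separate arguments but no general theorem.

## 2 Background and results

### 2.1 A review of the non-expansive case

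Let $\mathcal M$ be a Markov chain on a finite set $\Omega$, $|\Omega|\ge2$, with transition matrix $P$ and a stationary distribution $\pi$. Transient states are allowed. We write $Pf(x)=\sum_yP(x,y)f(y)$, and $\mu f=\sum_x\mu(x)f(x)$ for a distribution $\mu$. For $0<\varepsilon<1$, the mixing time $\tau(\varepsilon)$ is the least $t$ such that $\mathrm{d_{TV}}(P^t(x,\cdot),\pi)\le\varepsilon$ for every $x$.

Let $d$ be a metric on $\Omega$ with diameter $D$. Call $\mathcal M$ *non-expansive* if, for all $x,y$, some coupling $(X,Y)$ of $P(x,\cdot)$ and $P(y,\cdot)$ has $\mathbb E\,d(X,Y)\le d(x,y)$. If $d$ is the path metric of a weighted graph $(\Omega,S)$, path coupling shows that it is enough to check the pairs in $S$. Let
$$\mathcal L=\{f:\Omega\to\mathbb R\;:\;f(x)-f(y)\le d(x,y)\text{ for all }x,y\}.$$
We will use non-expansion only through its immediate consequence
$$f\in\mathcal L\ \Longrightarrow\ Pf\in\mathcal L.\tag{1}$$

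For $\delta>0$ and $x\ne y$, the states lying at least $\delta$ along a geodesic from $x$ to $y$ form the set
$$I_\delta(x,y)=\{z:\ d(x,z)\ge\delta,\ \ d(x,z)+d(z,y)=d(x,y)\}.$$
The main result of [3] is as follows.

**Theorem 1** ([3, Theorem 7]). *Let $\mathcal M$ be non-expansive for a path metric on $(\Omega,S)$, and suppose that $p=\min_{(v,w)\in S}P(v,I_\delta(v,w))>0$. Put $\vartheta=p/(1+p)$. Then the chain $\mathcal M^*$ with transition matrix $(P+pI)/(1+p)$ satisfies*
$$\tau(\varepsilon)\le\lceil eD^2/\vartheta\delta^2\rceil\,\lceil\ln\varepsilon^{-1}\rceil.$$

### 2.2 Our results

Define
$$q(x,y)=\min\{P(x,x),\,P(x,I_\delta(x,y))\},\qquad q(x)=\min_{y\ne x}q(x,y).$$
If $P(x,x)\ge\frac12$, then $q(x,y)=P(x,I_\delta(x,y))$. For a path metric, $I_\delta(x,y)$ contains $I_\delta(x,w)$ when $w$ is the first vertex after $x$ on a geodesic to $y$. So $q(x)$ is determined by the pairs in $S$.

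Our measure of concentration is
$$\lambda=\max_{f\in\mathcal L}\ \pi|f-\pi f|\ \le\ \sum_{x,y}\pi(x)\pi(y)\,d(x,y)\ \le\ D.$$
It can be far smaller than $D$. For the uniform distribution on $\{0,1\}^n$ it has order $\sqrt n$.

**Theorem 2.** *Let $\mathcal M$ be non-expansive for a metric $d$, let $\delta>0$, and let $G\subseteq\Omega$ have $\pi(G)\ge\frac12$. There is an absolute constant $C$ such that $\tau(\varepsilon)\le CT\lceil\log_2\varepsilon^{-1}\rceil$ in each of the following cases.*

*(i) If $\bar q=\sum_x\pi(x)q(x)>0$, take $T=\dfrac{D^2}{\delta^2\bar q}$.*

*(ii) If $q(x)\ge q_0>0$ for all $x\in G$, take $T=\dfrac{D\lambda}{\delta^2q_0}$.*

*(iii) If $q(x,y)\ge\kappa\,d(x,y)$ for some $\kappa>0$, all $x\in G$ and all $y\neq x$, take $T=\dfrac{\lambda}{\delta^2\kappa}\ln\dfrac{eD}{\lambda}\le\dfrac D{\delta^2\kappa}$.*

The chain $\mathcal M^*$ of Theorem 1 is non-expansive and has $q(x)\ge\vartheta$ everywhere. Part (ii) therefore improves that theorem with no new assumption.

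**Corollary 3.** *Under the hypotheses of Theorem 1, the chain $\mathcal M^*$ satisfies*
$$\tau(\varepsilon)\le C\,\frac{D\lambda}{\vartheta\delta^2}\,\lceil\log_2\varepsilon^{-1}\rceil.$$

The same accuracy is then reached by $\mathcal M$ at the corresponding binomial random time, exactly as in [3]. Our proof gives $C=2^{20}$, which we have not tried to optimise. Theorem 2 is a special case of Theorem 6 below.

## 3 Two illustrative examples

Both examples are nearest-neighbour chains on an interval of integers, with $d(x,y)=|x-y|$, $\delta=1$ and holding probabilities at least $\frac12$. Two adjacent copies of such a chain can be coupled so that they do not cross. Hence the chain is non-expansive whenever its drift $\mathbb E[X_1-x\mid X_0=x]$ is non-increasing in $x$. We also have $\lambda\le2\,\mathbb E_\pi|X|$, by comparing $f$ with $f(0)$.

First take $\Omega=\{0,\dots,D\}$, $0<p\le\frac16$ and $1\le L\le D/16$. Where possible, the chain moves up with probability $p$ and down with probability $p(1+1/L)$. The drift is non-increasing and $q\ge p$. Also $\pi(x)\propto\rho^x$ with $\rho=L/(L+1)$, so $\lambda\le2L$. Theorem 1 gives $O(D^2/p)$, whereas Theorem 2(ii) gives $O(DL/p)$.

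The second bound is the correct one. Start at $D$ and put $Y_t=D-X_t$. A direct calculation shows that $Y_t+L\rho^{Y_t}$ has drift at most $p/L$ at every state, so $\mathbb EY_t\le L+tp/L$. By Markov's inequality, $\Pr(X_t\le D/2)<\frac14$ for $t<DL/(16p)$. Since $\pi(X\le D/2)\ge\frac12$, we obtain $\tau(\frac14)\ge DL/(16p)$.

Next take $\Omega=\{-n,\dots,n\}$, $0<\eta\le1/(4n^2)$ and $0\le\zeta\le\eta/2$. From $x\le0$ the chain moves up with probability $\eta$ and, where possible, down with probability $\zeta$. From $x\ge1$ it moves to each neighbour with probability $\frac14$. Again the drift is non-increasing. For $1\le j\le n$,
$$\pi(j)=4\eta\,\pi(0),\qquad\pi(-j)=(\zeta/\eta)^j\pi(0).$$
It follows that $\pi(0)\ge\frac13$, $\bar q=\Theta(\eta n)$ and $\lambda=O(1)$.

Here the parameter $p$ of Theorem 1 equals $\zeta$, which may be arbitrarily small or zero. Nevertheless Theorem 2(i) gives $\tau(\frac14)=O(n/\eta)$, uniformly in $\zeta$. This is also correct: from $-n$ we have $\Pr(X_t\ge0)\le t\eta/n$, while $\pi(X\ge0)\ge\frac12$, so $\tau(\frac14)\ge n/(4\eta)$.

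Thus parts (i) and (ii) are each sharp. They cannot be merged into a bound $O(D\lambda/\bar q)$, since in the second example this would be $O(1/\eta)$.

## 4 Main Theorem

For $f:\Omega\to\mathbb R$, let $V_x(f)$ be the variance of $f$ under $P(x,\cdot)$, and put
$$\mathcal E(f)=\sum_x\pi(x)V_x(f)=\pi(f^2)-\pi\big((Pf)^2\big).$$
For $f\in\mathcal L$, define the *reach* of $f$ at $x$ by
$$r_f(x)=\max\{d(x,y):\ f(x)-f(y)=d(x,y)\}.$$
This is the greatest distance over which $f$ descends from $x$ at full slope. It may be zero.

A *profile* is a function $s$ on $[0,\infty)$ with $s(0)=0$ such that, on $(0,\infty)$, $s$ is positive and non-decreasing and $s(r)/r$ is non-increasing. Our hypothesis is that, for some profile $s$ and some probability distribution $\nu$ on $\Omega$,
$$\mathcal E(f)\ \ge\ \sum_x\nu(x)\,s(r_f(x))\qquad\text{for all }f\in\mathcal L.\tag{V}$$
Put
$$\lambda_\nu=\max\Big\{\lambda,\ \max_{f\in\mathcal L}\nu|f-\pi f|\Big\}\le D,\qquad a=80\lambda_\nu.$$
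Condition (V) forces $\lambda_\nu>0$. Otherwise $\pi$ and $\nu$ would be the point mass at one state $x$, so $\mathcal E$ would vanish, and (V) would fail for $f=d(\cdot,y)$ with $y\ne x$.

For $u:\Omega\to[0,1]$ and $K>0$, define
$$W_Ku(x)=\min_y\{Ku(y)+d(x,y)\},\qquad F_Ku=\min\{W_Ku,\ \pi(W_Ku)+a\}.$$
Then $W_Ku$ is the largest member of $\mathcal L$ lying below $Ku$, and $0\le W_Ku\le K$. Its truncation $F_Ku$ is also in $\mathcal L$.

Such infimal convolutions are a standard way to regularise supersolutions of elliptic and parabolic equations [6], and varying their scale is familiar from [2]. Lipschitz extensions were used under a curvature assumption in [16]. Our first lemma says that these functions have small total variance along the evolution of the chain.

**Lemma 4.** *If $\mathcal M$ is non-expansive, then for all $u:\Omega\to[0,1]$ and $K>0$,*
$$\sum_{t\ge0}\mathcal E(F_KP^tu)\le6K\min\{K,a\}.$$

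*Proof.* Write $w_t=W_KP^tu$ and $b=\min\{K,a\}$. By (1), $Pw_t$ belongs to $\mathcal L$, and it lies below $KP^{t+1}u$. Hence
$$w_{t+1}\ge Pw_t.\tag2$$
In particular $\pi w_t$ is non-decreasing. So is $\ell_t=\min\{\pi w_t+a,K\}$, and the increments $c_t=\ell_{t+1}-\ell_t\ge0$ have sum at most $K$.

Let $v_t=(\ell_t-w_t)_+$. Since $w_t\le K$, we have $v_t=\ell_t-F_KP^tu$, and so $\mathcal E(v_t)=\mathcal E(F_KP^tu)$. Moreover $0\le v_t\le K$ and $v_t\le a+|w_t-\pi w_t|$, which give
$$\pi v_t\le\min\{K,a+\lambda\}\le2b.$$

By (2), $v_{t+1}\le Pv_t+c_t$. Therefore, pointwise,
$$v_{t+1}^2-(Pv_t)^2\le2c_tv_{t+1}.$$
Indeed, the left side is at most zero where $v_{t+1}\le Pv_t$. Elsewhere its two factors $v_{t+1}-Pv_t$ and $v_{t+1}+Pv_t$ are at most $c_t$ and $2v_{t+1}$. Averaging over $\pi$,
$$\mathcal E(v_t)=\pi(v_t^2)-\pi\big((Pv_t)^2\big)\le\pi(v_t^2)-\pi(v_{t+1}^2)+4bc_t.$$
The sum over $t$ is thus at most $\pi(v_0^2)+4bK\le6bK$. □

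The second lemma shows that a function with large oscillation must produce variance at some scale. Let $K_j=16D\,2^{-j}$ for $j\ge0$.

**Lemma 5.** *If (V) holds, then for all $u:\Omega\to[0,1]$,*
$$\sum_{j\ge0}\frac{\mathcal E(F_{K_j}u)}{s(K_j)}\ \ge\ \nu u-\min u-\frac18.$$

*Proof.* Put
$$g_K=K^{-1}W_Ku,\qquad e_K=g_{K/2}-g_K,\qquad B_K=\{x:W_Ku(x)\le\pi(W_Ku)+a\}.$$
Since $g_K(x)=\min_y\{u(y)+d(x,y)/K\}$, we have $0\le e_K\le1$.

Let $x\in B_K$, and let $y$ attain the minimum defining $W_Ku(x)$. Then
$$W_Ku(x)=Ku(y)+d(x,y)\ge W_Ku(y)+d(x,y),$$
and equality holds because $W_Ku\in\mathcal L$. Thus $y\in B_K$ too, and the reach of $F_Ku$ at $x$ is at least $d(x,y)$. Using the same $y$ at scale $K/2$ gives $g_{K/2}(x)\le g_K(x)+d(x,y)/K$. So this reach is at least $Ke_K(x)$. Any profile satisfies $s(\theta K)\ge\theta s(K)$ for $0\le\theta\le1$, and hence (V) yields
$$\frac{\mathcal E(F_Ku)}{s(K)}\ge\nu\big(e_K\mathbf 1_{B_K}\big).\tag3$$

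When $K$ is less than the smallest positive distance, $g_K=u$. The sum $\sum_je_{K_j}$ therefore telescopes to $u-g_{K_0}$. As $0\le g_{K_0}\le\min u+\frac1{16}$, we obtain
$$\sum_j\nu e_{K_j}\ge\nu u-\min u-\frac1{16},\qquad\sum_j\pi e_{K_j}\le1.\tag4$$

It remains to bound the contribution from outside $B_K$. If $K\le a$, then $B_K=\Omega$. Suppose that $K>a$. Outside $B_K$ we have $g_K>\pi g_K$, and so
$$e_K\le g_{K/2}-\pi g_K=(g_{K/2}-\pi g_{K/2})+\pi e_K.$$
The definition of $\lambda_\nu$ gives $\nu|g_{K/2}-\pi g_{K/2}|\le2\lambda_\nu/K$, and Markov's inequality gives $\nu(\Omega\setminus B_K)\le\lambda_\nu/a$. Consequently
$$\sum_j\nu\big(e_{K_j}\mathbf 1_{\Omega\setminus B_{K_j}}\big)\le\sum_{j:\,K_j>a}\Big(\frac{2\lambda_\nu}{K_j}+\frac{\lambda_\nu}a\,\pi e_{K_j}\Big)\le\frac{5\lambda_\nu}a=\frac1{16}.$$
Together with (3) and (4), this proves the lemma. □

We can now compare the two estimates.

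**Theorem 6.** *Let $\mathcal M$ be non-expansive for a metric $d$, and suppose that (V) holds for a distribution $\nu$ and a profile $s$. Then*
$$\tau(\varepsilon)\le2^{17}J\,\lceil\log_2\varepsilon^{-1}\rceil,\qquad\text{where}\quad J=\int_0^D\frac{\min\{r,\lambda_\nu\}}{s(r)}\,dr.$$

*Proof.* Let $\theta(t)=\max_{x,y}\mathrm{d_{TV}}(P^t(x,\cdot),P^t(y,\cdot))$, and suppose that $\theta(T)>\frac12$. Then there is a set $A$ for which $u_t=P^t\mathbf 1_A$ satisfies $\max u_T-\min u_T>\frac12$. Applying $P$ cannot increase oscillation, so the same holds for every $t\le T$.

Apply Lemma 5 to $u_t$ and to $1-u_t$, and add. For $0\le t\le T$ this gives
$$\sum_j\frac{\mathcal E(F_{K_j}u_t)+\mathcal E(F_{K_j}(1-u_t))}{s(K_j)}\ge\max u_t-\min u_t-\frac14>\frac14.$$
Now sum over $t$, and apply Lemma 4 to $\mathbf 1_A$ and to $1-\mathbf 1_A$. We obtain
$$\frac{T+1}4\le12\sum_j\frac{K_j\min\{K_j,a\}}{s(K_j)}.$$

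The intervals $(K_j/32,K_j/16]$ partition $(0,D]$. The $j$th has length $K_j/32$, and on it $s(r)\le s(K_j)$ and $\min\{K_j,a\}\le80\min\{r,\lambda_\nu\}$. The last sum is therefore at most $2560J$, and so $T+1<2^{17}J$.

It follows that $\theta(T_0)\le\frac12$ for $T_0=\lfloor2^{17}J\rfloor$. Since $\theta$ is submultiplicative and bounds the distance to $\pi$ from any initial state [12, Section 4.4], the theorem follows. □

To deduce Theorem 2 we use the source of variance identified in [3], namely the choice between staying put and stepping along a geodesic.

*Proof of Theorem 2.* Let $f\in\mathcal L$ and suppose that $f(x)-f(y)=d(x,y)>0$. Each $z\in I_\delta(x,y)$ satisfies
$$f(z)\le f(y)+d(z,y)\le f(x)-\delta.$$
With $\gamma=|f(x)-Pf(x)|$, it follows that
$$V_x(f)\ge q(x,y)\big(\gamma^2+(\delta-\gamma)_+^2\big)\ge\tfrac12\delta^2q(x,y).\tag5$$
We use (5) at each $x$ with $r_f(x)>0$, choosing $y$ to attain the reach.

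In case (i), condition (V) holds with $\nu(x)=\pi(x)q(x)/\bar q$ and $s(r)=\delta^2\bar q/2$ for $r>0$. Then $J\le D^2/(\delta^2\bar q)$.

In the other cases take $\nu=\pi(\cdot\mid G)$, so that $\lambda_\nu\le2\lambda$. In case (ii), condition (V) holds with $s(r)=\delta^2q_0/4$ for $r>0$, and $J\le8D\lambda/(\delta^2q_0)$. In case (iii), it holds with $s(r)=\delta^2\kappa r/4$, and
$$J\le\frac8{\delta^2\kappa}\int_0^D\frac{\min\{r,\lambda\}}r\,dr=\frac{8\lambda}{\delta^2\kappa}\ln\frac{eD}\lambda.\qquad\square$$

**Remark 7.** Neither proof uses the symmetry of $d$. In the directed setting of Münch and Salez, where the chain is lazy and $d$ is transition distance, Theorem 2(ii) improves the bound $O(D^2/P_{\min})$ of [17, Corollary 1] to $O(D\lambda/P_{\min})$.

**Remark 8.** A little expansion can be tolerated. Suppose that (V) holds, and that the couplings satisfy only $\mathbb E\,d(X,Y)\le\beta d(x,y)$, where $1<\beta\le1+2^{-19}/J$. The chain with matrix
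$$P'(x,y)=\beta^{-1}P(x,y)+(1-\beta^{-1})\pi(y)$$
is non-expansive and preserves $\pi$. It satisfies (V), because $\mathcal E'(f)=\mathrm{Var}_\pi f-\beta^{-2}\mathrm{Var}_\pi Pf\ge\mathcal E(f)$. Since $\theta'(t)=\beta^{-t}\theta(t)$, we get $\theta(T_0)\le e^{1/4}/2<2^{-1/2}$. So the conclusion of Theorem 6 holds with twice the constant.

**Remark 9.** For symmetric chains, (V) is also necessary. Let $P$ be symmetric and ergodic, and let $d$ be the path metric of a graph with maximum degree $N$ and edge lengths at least $\delta$. If $r_f(x)>0$, then $f(x)-f(z)\ge\delta$ for some neighbour $z$ of $x$. Bounding $(f(x)-f(z))^2$ by $2(f(x)-\pi f)^2+2(f(z)-\pi f)^2$ and summing, we find
$$\delta^2\,\pi(r_f>0)\le2(N+1)\mathrm{Var}_\pi f\le2(N+1)\,t_{\rm rel}\,\mathcal E(f).$$
Here $t_{\rm rel}$ is the reciprocal of the absolute spectral gap, and $t_{\rm rel}\le1+\tau(\frac14)/\ln2$ by [12, Theorem 12.5]. Suppose now that the chain is non-expansive and that $N$ and $D/\delta$ are polynomially bounded. Then it mixes rapidly if and only if (V) holds with $\nu=\pi$ and a constant profile $s\ge\delta^2/\mathrm{poly}$.

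### 4.1 Application: Single-site dynamics at the threshold

Let $\mathcal M$ be a chain on $\{0,1\}^n$ which is non-expansive for Hamming distance. An example is Glauber dynamics when the total influence of each site is at most one. Suppose that every single-site flip has probability at least $b/n$, and every holding probability is at least $b$.

Theorem 1 gives $O(b^{-1}n^3\log\varepsilon^{-1})$ for $\mathcal M^*$. Since $q(x,y)\ge b\,d(x,y)/n$ with $\delta=1$, Theorem 2(iii) gives, for $\mathcal M$ itself,
$$\tau(\varepsilon)\le Cb^{-1}n\lambda\ln(en/\lambda)\,\lceil\log_2\varepsilon^{-1}\rceil\le Cb^{-1}n^2\lceil\log_2\varepsilon^{-1}\rceil.$$

### 4.2 Application: 3-colourings of the grid

Consider proper 3-colourings of the $m\times n$ grid with free boundary, where $m\le n$ and $n\ge2$. Fix a constant $\delta>0$ and vertex weights $\omega(v)\in[\delta,1]$. Let $d$ be the path metric in which a proper recolouring of the single vertex $v$ has length $\omega(v)$.

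**Corollary 10.** *Let $\mathcal M$ be a chain on these colourings which is non-expansive for $d$ and preserves the uniform distribution. Suppose that its holding probabilities are at least $\frac12$, and that each proper single-vertex recolouring has probability at least $1/(16mn)$. Then*
$$\tau(\varepsilon)=O\big(m^2n^{7/2}\log^3n\,\lceil\log_2\varepsilon^{-1}\rceil\big),$$
*where the implied constant depends only on $\delta$.*

The chain $\widetilde{\mathcal M}$ of Goldberg, Martin and Paterson [10] is of this kind; see also [3, Section 4.1]. For that chain, [3, Corollary 8] gives $O(m^3n^5\log\varepsilon^{-1})$. On a square grid the exponent of $n$ thus falls from $8$ to $5.5$, up to logarithms.

*Proof.* We use height functions, as in [9,10]. A colouring is the reduction modulo 3 of an integer function $h$ which changes by $\pm1$ along each edge and has the parity of the coordinate sum. This lift is unique up to multiples of 6. A single-vertex recolouring lowers a local maximum of $h$ by 2, or raises a local minimum by 2.

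*Geodesic moves.* Let $h,h'$ be lifts of $x,y$. If $h(u)>h'(u)$, follow an increasing path of $h$ from $u$ to a local maximum $v$. The difference $h-h'$ does not decrease along this path. Lowering $h(v)$ therefore reduces $\frac12\sum_w\omega(w)|h(w)-h'(w)|$ by $\omega(v)$. The case $h(u)<h'(u)$ is symmetric. Since every path of colourings lifts, it follows that $d(x,y)$ is the minimum of this sum over lifts. For minimising lifts, each move just described leads into $I_\delta(x,y)$.

For minimising lifts, $h-h'$ cannot be at least 4 everywhere, or at most $-4$ everywhere. It varies by at most $4n-4$ over the grid, so $|h-h'|\le4n$. Hence $D\le2mn^2$, and $h\ne h'$ at no fewer than $d(x,y)/(2n)$ vertices.

*Equilibrium estimates.* We use a reflection argument of the kind in [1]. Given adjacent vertices $v,v'$, let $U$ be the component of $\{w:h(w)\ne h(v)\}$ containing $v'$. The sign of $h-h(v)$ is constant on $U$. Replacing $h$ by $2h(v)-h$ on $U$ defines an involution $\Phi_{v,v'}$ of the colourings, which preserves $U$.

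Fix a vertex $u$ and consider the product $(h(v')-h(v))(h(v)-h(u))$. If $u\notin U$, the involution reverses its sign. If $u\in U$, it is negative. Its mean under $\pi$ is thus at most zero, and induction along a shortest path gives $\mathbb E_\pi(h(v)-h(u))^2\le2n$ for all $v$. Lift two independent uniform colourings so that their heights at $u$ differ by at most 2. This shows that
$$\lambda\le mn(1+\sqrt{2n}).\tag6$$

Next fix a path $v_0,\dots,v_R$, and let $E_j$ be the event that $h$ is monotone along $v_j,\dots,v_R$. For $1\le j<R$, the involution $\Phi_{v_j,v_{j+1}}$ maps $E_{j-1}$ into $E_j\setminus E_{j-1}$. Hence $\pi(E_0)\le2^{1-R}$.

Take $R=\lceil4\log_2n\rceil+1$, and let $G$ be the set of colourings with no monotone path of $R$ edges. If such a path exists, its ends are at distance $R$, and $h$ is monotone along every shortest path between them. A union bound over at most $n^4/2$ pairs of vertices gives $\pi(G)\ge\frac12$.

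*Conclusion.* Let $x\in G$ and $y\ne x$, with minimising lifts. Every vertex with $h\ne h'$ lies within distance $R-1$ of a vertex whose recolouring leads into $I_\delta(x,y)$. A ball of that radius has at most $2R^2$ vertices, so
$$q(x,y)\ge\frac{d(x,y)}{2n}\cdot\frac1{2R^2}\cdot\frac1{16mn}.$$
Apply Theorem 2(iii) with $\kappa=1/(64mn^2R^2)$. By (6) and $D\le2mn^2$, we have $\lambda\ln(eD/\lambda)=O(mn^{3/2}\log n)$, and the result follows. □

## 5 The method when $S$ contains transient states

For colourings of a general graph, path coupling in Hamming distance is usually carried out on all colourings, proper or not. A geodesic between two proper colourings may then have to begin with an improper one. In that case $p=0$, and Theorem 1 says nothing.

Theorem 6 handles this without altering the coupling. It accepts any metric, so we may restrict Hamming distance to the proper colourings. Moreover (V) is an average, so it can be verified by the comparison method of Diaconis and Saloff-Coste [7].

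**Theorem 11.** *Let $H$ be a graph with $n$ vertices and maximum degree $\Delta$, and let $\alpha=k-\Delta-1\ge1$. Let $\mathcal M$ be a chain on the proper $k$-colourings of $H$ which is non-expansive for Hamming distance and preserves the uniform distribution. Suppose that its holding probabilities are at least $1/k$, and that each proper single-vertex recolouring has probability at least $1/(nk)$. Then*
$$\tau(\varepsilon)\le2^{17}Ak^2n^2\lceil\log_2\varepsilon^{-1}\rceil,\qquad\text{where}\quad A=(\Delta+1)(1+\Delta/\alpha)e^{\Delta/\alpha}.$$

*Proof.* For a proper colouring $x$, a vertex $v$ and a colour $c\ne x(v)$, define a random path of proper colourings as follows. Take the neighbours of $v$ which have colour $c$, in a fixed order. Give each in turn a uniformly random colour, other than $c$, which is absent from its own neighbours. There are always at least $\alpha$ choices. Finally give $v$ the colour $c$. The path has at most $\Delta+1$ steps. Call its endpoint $x^{v,c}$.

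Let $f\in\mathcal L$, and let the proper colouring $y$ attain the reach $r=r_f(x)$. Suppose that $x(v)\ne y(v)=c$. Since $y$ is proper, every neighbour of $v$ coloured $c$ in $x$ is already a disagreement with $y$. Hence $d(x^{v,c},y)\le r-1$, and so $f(x^{v,c})\le f(x)-1$. There are $r$ such vertices $v$. Therefore
$$r_f(x)\le\sum_v\sum_{c\ne x(v)}\mathbb E\big(f(x)-f(x^{v,c})\big)^2.\tag7$$

We next bound the expected number of these paths, over all triples $(x,v,c)$, which use a given step $\xi\to\xi'$.

If it is the last step, it determines $v$ and $c$. Then $x$ is determined by the set of neighbours of $v$ already recoloured. For a set of size $j$, the path uses the step with probability at most $\alpha^{-j}$. The total is at most $\sum_j\binom\Delta j\alpha^{-j}\le e^{\Delta/\alpha}$.

If it is an earlier step, recolouring a vertex $u$, then $c=\xi(u)$ and there are at most $\Delta$ choices of $v$. The same count applies, with an extra factor $1/\alpha$ for the step itself. The total is at most $(\Delta/\alpha)e^{\Delta/\alpha}$.

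Apply the Cauchy–Schwarz inequality along each path in (7), and sum over $x$. Since $\pi$ is uniform, we obtain
$$\sum_x\pi(x)r_f(x)\le A\sum_\xi\pi(\xi)\sum_{\xi':\,d(\xi,\xi')=1}\big(f(\xi)-f(\xi')\big)^2.$$
On the other hand,
$$V_\xi(f)=\tfrac12\sum_{z,z'}P(\xi,z)P(\xi,z')\big(f(z)-f(z')\big)^2\ge\frac1{nk^2}\sum_{\xi':\,d(\xi,\xi')=1}\big(f(\xi)-f(\xi')\big)^2,$$
by retaining the terms in which $z$ or $z'$ equals $\xi$. Thus (V) holds with $\nu=\pi$ and $s(r)=r/(Ank^2)$. As $D\le n$, we have $J\le Ak^2n^2$, and Theorem 6 completes the proof. □

**Remark 12.** Vigoda's flip chain [19] satisfies these hypotheses at $k=\frac{11}6\Delta$, where $\Delta\ge6$ and $A=O(\Delta)$. Its mixing time is therefore $O(\Delta^3n^2\log\varepsilon^{-1})$, compared with $O(\Delta^2n^4\log\varepsilon^{-1})$ in [3, Section 5.2]. Faster bounds are known for flip chains with retuned parameters, such as that of Carlson and Vigoda [5]. Theorem 11, however, applies to every chain meeting its hypotheses, and uses nothing about the coupling except non-expansion.
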